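# A Short Analysis of the Stochastic Approximate Algorithm for the Uncertain Constrained *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uncertain constrained $k$-means problem asks for a cheapest partition of $n$ random points of $\mathbb R^d$ into $k$ clusters that obey given constraints. Lu, Tang, Xing and Tang state that their algorithm **cMeans** lists a $(1+\epsilon)$-approximate set of centers with probability at least $1/12^2$ in time $O(4^k(\frac{13231ek}{\epsilon^2})^{6k/\epsilon}\frac1\epsilon nd)$. We give a short, self-contained proof of this theorem, for the same algorithm and time bound, with success probability $1/2$. First, each discarded member of a cluster is given a stand-in among the remaining points, so that the algorithm's draws encode a uniform sample of the whole cluster. Second, discarded members are moved to known centers only after this sample is drawn. No auxiliary cluster then has to be analyzed, and the only tail bound needed is Markov's inequality.

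**Keywords:** uncertain constrained $k$-means; approximation schemes; uniform sampling

## 1. Introduction

In the $k$-means problem, points of $\mathbb R^d$ are split into $k$ clusters so as to minimize the total squared distance to the cluster centroids. Under side constraints, such as bounds on cluster sizes, a point need not belong to the cluster of its nearest center. The usual goal is then a short list of candidate center sets, one of which is nearly optimal for an unknown partition.

Ding and Xu [1] produced such a list in nearly linear time by extending the sampling and pruning method of Kumar, Sabharwal and Sen [2]. Bhattacharya, Jaiswal and Kumar [3] reached time $2^{\tilde O(k/\epsilon)}nd$ with $D^2$-sampling, using copies of known centers as proxies for nearby points. Feng et al. [4] and Feng and Fu [5] improved the running time. Goyal, Jaiswal and Kumar [6] showed that one round of sampling suffices if a constant-factor $k$-means solution is supplied. Lu et al. [7] treated inputs that are random variables, and their Theorem 2 is the subject of this paper.

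The analyses in [1,3,5,7] distinguish two cases, according to how much of the next cluster lies far from the known centers. Ding and Xu then search a grid in a simplex. The proofs in [3,5,7], which are the closest to ours, build an auxiliary cluster for each case by moving near points onto centers. They control its centroid and variance, approximate its centroid, and transfer the estimate back to the true cluster.

We replace both cases, and all estimates for auxiliary clusters, by one injection and the triangle inequality. No initial approximate solution is needed. The argument also closes two gaps in [7]. Lemma 5 there gives probability $1/12^k$ rather than the stated $1/12^2$, and inequalities (32) and (67) there use a second-moment bound where only a first-moment bound is available.

Section 2 fixes notation and proves a sampling lemma. Section 3 explains the idea, and Section 4 recalls the algorithm. Section 5 proves the theorem, and Section 6 concludes.

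## 2. Preliminaries

Let $\mathcal X$ be a set of $n$ random variables in $\mathbb R^d$ with finite second moments, and write $\mu_X=EX$. A point is regarded as a constant random variable. For a multiset $\mathcal Y$ of random variables, a point $q$ and a finite list $C$ of points, put
$$c(\mathcal Y)=\frac1{|\mathcal Y|}\sum_{X\in\mathcal Y}\mu_X,\qquad f_2(q,\mathcal Y)=\sum_{X\in\mathcal Y}E\|X-q\|^2,\qquad dist(X,C)=\min_{c\in C}E\|X-c\|,$$
with $dist(X,\emptyset)=\infty$. Jensen's inequality gives
$$\|\mu_X-q\|\le E\|X-q\|\le (E\|X-q\|^2)^{1/2}.\tag{1}$$
Expanding the square and using $\sum_{X\in\mathcal Y}(\mu_X-c(\mathcal Y))=0$ gives
$$f_2(q,\mathcal Y)=f_2(c(\mathcal Y),\mathcal Y)+|\mathcal Y|\,\|q-c(\mathcal Y)\|^2.\tag{2}$$

**Definition 1** (Uncertain constrained $k$-means problem [7])**.** *An instance $(\mathcal X,k,\mathbb L)$ asks for a partition of $\mathcal X$ into nonempty clusters $\mathcal X_1,\dots,\mathcal X_k$ that obeys the constraints $\mathbb L$ and minimizes $\sum_j f_2(c(\mathcal X_j),\mathcal X_j)$. The minimum is denoted by $OPT$. Centers $c_1,\dots,c_k$ form a $(1+\epsilon)$-approximation if $\sum_jf_2(c_j,\mathcal X_j)\le(1+\epsilon)OPT$ for some partition obeying $\mathbb L$.*

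Fix $\epsilon\in(0,1]$ and an optimal partition, numbered so that the sizes $n_j=|\mathcal X_j|$ satisfy $n_1\ge\dots\ge n_k$. Put
$$m_j=c(\mathcal X_j),\qquad \Delta_j=f_2(m_j,\mathcal X_j),\qquad r_j=\sqrt{\frac{\epsilon\, OPT}{10kn_j}}.$$
Thus $\sum_j\Delta_j=OPT$ and $r_1\le\dots\le r_k$.

**Definition 2.** *A point $q$ is $j$-good if $f_2(q,\mathcal X_j)\le(1+\frac{4\epsilon}5)\Delta_j+\frac{\epsilon}{5k}OPT$.*

If $\ell\le k$ and $c_i$ is $i$-good for each $i\le\ell$, then summation gives
$$\sum_{i\le\ell}f_2(c_i,\mathcal X_i)\le(1+\epsilon)OPT.\tag{3}$$

The next lemma is the sampling lemma of Inaba, Katoh and Imai [8], with room left for a displacement of $r_j$.

**Lemma 1.** *Let $\mathcal T$ consist of $M\ge5/\epsilon$ independent uniform draws from $\mathcal X_j$. With probability at least $1/2$, every point within distance $r_j$ of $c(\mathcal T)$ is $j$-good.*

**Proof.** The vector $c(\mathcal T)-m_j$ is an average of $M$ independent vectors of mean zero. Hence, by (1),
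$$E\big[n_j\|c(\mathcal T)-m_j\|^2\big]=\frac1M\sum_{X\in\mathcal X_j}\|\mu_X-m_j\|^2\le\frac\epsilon5\Delta_j.$$
By Markov's inequality, $n_j\|c(\mathcal T)-m_j\|^2\le\frac{2\epsilon}5\Delta_j$ with probability at least $1/2$. On this event, if $\|q-c(\mathcal T)\|\le r_j$, then (2) gives
$$f_2(q,\mathcal X_j)\le\Delta_j+2n_j\|c(\mathcal T)-m_j\|^2+2n_jr_j^2\le\Big(1+\frac{4\epsilon}5\Big)\Delta_j+\frac\epsilon{5k}OPT.\qquad\square$$

## 3. Overview of Our Method

The algorithm samples from a pool $\mathcal Q\subseteq\mathcal X$, and repeatedly discards the half of the pool that is nearest to the known centers. Suppose that it has good centers for the $j-1$ largest clusters. A counting argument shows that the pool can shrink to size $O(kn_j/\epsilon)$ while losing only variables within distance $r_j$ of those centers. This step follows [1,2] and Lemma 12 of [7].

The difficulty is that any part of $\mathcal X_j$ may have been discarded. We give each discarded member its own *stand-in* in $\mathcal Q\setminus\mathcal X_j$, and read a draw of the stand-in as a draw of that member. The stand-in is only a label used in the analysis, so its location is irrelevant. The algorithm's draws now encode an exactly uniform sample $\mathcal T$ of $\mathcal X_j$. Replacing the discarded members of $\mathcal T$ by their nearest centers, the proxies of [3], gives a subset that the algorithm tries. This moves the centroid by at most $r_j$, which Lemma 1 allows.

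Finally, each call has four independent chances to find a good center. The standard survival argument for branching processes then keeps the success probability from decaying with $k$.

## 4. The Algorithm cMeans

Let $M=\lfloor6/\epsilon\rfloor$ and $N=\lfloor79380k/\epsilon^3\rfloor$. These are the parameters of [7], where both quotients are assumed to be integers. The correctness proof uses only
$$5/\epsilon\le M\le6/\epsilon,\qquad N\ge6048k/\epsilon^2.\tag{4}$$
We suppress the arguments $\epsilon$, $k$, $g=k-|C|$ and the output collection $U$, which is initially empty. The first call is **cMeans**$(\mathcal X,\emptyset)$.

> **Algorithm 1** ([7]): **cMeans**$(\mathcal Q,C)$
>
> 1. If $|C|=k$, put $C$ into $U$ and return.
> 2. Let $\mathcal S_1$ be a list of $N$ independent uniform draws from $\mathcal Q$.
> 3. Form $\mathcal S_2$ by appending to $\mathcal S_1$ exactly $M$ copies of every entry of $C$.
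> 4. For every $M$-element subset $\mathcal S'$ of $\mathcal S_2$, call **cMeans**$(\mathcal Q,(C,c(\mathcal S')))$.
> 5. Let $\mathcal Q''$ consist of the $\lfloor|\mathcal Q|/2\rfloor$ members of $\mathcal Q$ with the largest values of $dist(X,C)$, with ties broken arbitrarily. If $\mathcal Q''\ne\emptyset$, call **cMeans**$(\mathcal Q'',C)$.

Subsets of $\mathcal S_2$ are sets of positions in the list, and every call uses fresh randomness. Step 1 returns and Step 5 runs once per call, as in the running-time recurrence of [7]. As is implicit there, $\mu_X$ and $E\|X-q\|$ are taken to be computable in $O(d)$ time.

## 5. Analysis of the Algorithm cMeans

A call with $C=(c_1,\dots,c_{j-1})$ is *on track* if each $c_i$ is $i$-good and, when $j\le k$,
$$|\mathcal Q|\ge n_j\qquad\text{and}\qquad dist(X,C)\le r_j\ \text{ for all }X\in\mathcal X\setminus\mathcal Q.\tag{5}$$
A call *succeeds* if it or one of its descendants puts a $(1+\epsilon)$-approximation into $U$.

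**Lemma 2.** *A call that is on track succeeds with probability at least $1/2$.*

**Proof.** We use induction on $|\mathcal Q|+k-|C|$, which decreases at every recursive call. If $|C|=k$, the call succeeds by (3). Otherwise let $j=|C|+1$. We follow Step 5 if the pool is large, and Step 4 if it is small.

### 5.1. Analysis for the Halving Branch: $|\mathcal Q|\ge42kn_j/\epsilon$

Let $\mathcal F=\{X\in\mathcal X: dist(X,C)>r_j\}$. By (5), $\mathcal F\subseteq\mathcal Q$. If $t\ge1$ members of $\mathcal F$ lie in $\mathcal X_1\cup\dots\cup\mathcal X_{j-1}$, then (1) and (3) give
$$t\,r_j^2<\sum_{i<j}f_2(c_i,\mathcal X_i)\le2\,OPT=\frac{20kn_j}\epsilon\, r_j^2,$$
so $t<20kn_j/\epsilon$. The other clusters have at most $kn_j$ members in total. Therefore $|\mathcal F|\le21kn_j/\epsilon\le|\mathcal Q|/2$.

The members of $\mathcal F$ are the farthest members of $\mathcal Q$, so $\mathcal F\subseteq\mathcal Q''$. Also $|\mathcal Q''|\ge n_j$. The call in Step 5 is thus on track, and the induction hypothesis applies to it.

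### 5.2. Analysis for the Sampling Branch: $|\mathcal Q|<42kn_j/\epsilon$

Call a subset $\mathcal S'$ in Step 4 *good* if $c(\mathcal S')$ is $j$-good. A good subset starts a call that is on track: adding a center increases no distance, and for $j<k$ we have $n_{j+1}\le n_j$ and $r_{j+1}\ge r_j$. By induction, that call succeeds with probability at least $1/2$.

Fix four disjoint blocks of $\lfloor N/4\rfloor$ positions in $\mathcal S_1$. A block is *useful* if some good subset uses only draws from that block and copies from Step 3. These four events are independent. We claim that each has probability at least $1/3$.

Since $|\mathcal Q|\ge n_j$, we can fix an injection
$$\varphi:\mathcal X_j\to\mathcal Q\qquad\text{with }\varphi(X)=X\text{ for all }X\in\mathcal X_j\cap\mathcal Q.$$
For the analysis, extend the block to an infinite sequence of independent uniform draws from $\mathcal Q$. Write the first $M$ draws that land in $\varphi(\mathcal X_j)$ as $\varphi(Y_1),\dots,\varphi(Y_M)$. Then $\mathcal T=(Y_1,\dots,Y_M)$ consists of independent uniform draws from $\mathcal X_j$. By (4), the expected position of the last of these $M$ draws is
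$$M\,\frac{|\mathcal Q|}{n_j}\le\frac{252k}{\epsilon^2}\le\frac N{24}.$$
By Markov's inequality, this position exceeds $N/4$ with probability at most $1/6$. So with probability at least $\frac12-\frac16=\frac13$, all $M$ draws lie in the block and $\mathcal T$ satisfies the conclusion of Lemma 1.

On this event, form $\mathcal S'$ by choosing one entry of $\mathcal S_2$ for each $i\le M$:

- If $Y_i\in\mathcal Q$, choose the draw $\varphi(Y_i)=Y_i$ itself.
- If $Y_i\notin\mathcal Q$, choose an unused copy of a center attaining $dist(Y_i,C)$. By (5) and (1), this center is within $r_j$ of $\mu_{Y_i}$.

The triangle inequality gives $\|c(\mathcal S')-c(\mathcal T)\|\le r_j$. Hence $\mathcal S'$ is good, which proves the claim.

If some good subset consists of copies alone, then it is tried whatever $\mathcal S_1$ is, and we are done. Otherwise, different useful blocks give different good subsets. Given $\mathcal S_1$, the calls started by these subsets are independent. If $G$ is the number of useful blocks, the failure probability is therefore at most
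$$E\big[2^{-G}\big]\le\Big(1-\frac13\cdot\frac12\Big)^4=\frac{625}{1296}<\frac12.$$
This completes the proof of Lemma 2. $\square$

### 5.3. Time Complexity Analysis

**Lemma 3.** *Let $a=(\frac{13231ek}{\epsilon^2})^{6/\epsilon}$. The algorithm outputs at most $(2a)^kn$ candidate sets and runs in time $O(4^ka^k\frac1\epsilon nd)$.*

**Proof.** We have $|\mathcal S_2|\le N+kM\le A$, where $A=79386k/\epsilon^3$. Since $(eA/x)^x$ increases on $(0,A]$, the number of calls made in Step 4 is at most
$$\binom{N+kM}{M}\le\Big(\frac{eA}M\Big)^M\le\Big(\frac{eA}{6/\epsilon}\Big)^{6/\epsilon}=a.$$
In particular, $N+kM\le a$.

Let $W_i$ be the sum of $|\mathcal Q|$ over all calls with $|C|=i$. Along a chain of halvings, the pool sizes sum to at most twice the first. Hence $W_0\le2n$ and $W_{i+1}\le2aW_i$, so $W_i\le2n(2a)^i$. This gives $|U|\le aW_{k-1}\le(2a)^kn$.

A call with $|C|<k$ spends $O(a(M+k)d)$ time on Steps 2–4, including the output of any completed candidate sets. It spends $O(k|\mathcal Q|d)$ time on Step 5, using linear-time selection. Both amounts are $O(akMd\,|\mathcal Q|)$, so the total time is
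$$O\Big(akMd\sum_{i<k}W_i\Big)=O\big(k2^ka^kMnd\big)=O\Big(4^ka^k\frac1\epsilon nd\Big).\qquad\square$$

We now obtain Theorem 2 of [7], with $1/2$ in place of $1/12^2$.

**Theorem 1.** *Let $(\mathcal X,k,\mathbb L)$ be an instance of the uncertain constrained $k$-means problem with $|\mathcal X|=n$, and let $\epsilon\in(0,1]$. With probability at least $1/2$, the collection $U$ produced by **cMeans** contains a $(1+\epsilon)$-approximation. The running time is*
$$O\Big(4^k\Big(\frac{13231ek}{\epsilon^2}\Big)^{6k/\epsilon}\frac1\epsilon\,nd\Big).$$

**Proof.** The first call has $\mathcal Q=\mathcal X$ and $C=\emptyset$, so it is on track. Apply Lemmas 2 and 3. $\square$

The time and list-size bounds in the abstract of [7], which have the factor $(\frac{1891ek}{\epsilon^2})^{8k/\epsilon}$, also follow from Lemma 3. Indeed, $4^k/\epsilon\le8^{k/\epsilon}$, $13231<7\cdot1891$ and $8\cdot7^6<1891^2$.

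## 6. Conclusions

Sampling the true cluster first, and moving points to centers afterwards, reduces the analysis of **cMeans** to one variance computation and one induction. The proof also covers two small changes to the algorithm. First, by (4), $N=\lceil6048k/\epsilon^2\rceil$ draws suffice. Taking $A=6060k/\epsilon^2$ in Lemma 3 then lowers the base $13231ek/\epsilon^2$ to $1010ek/\epsilon$. Second, the quantity $E\|X-c\|$ enters only through (1), so it may be replaced by $\|\mu_X-c\|$ in the definition of $dist$. The algorithm then needs only the means of the input variables.
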